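\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the quadratic bound on the generalized residual
of restarted reduced rank extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced rank extrapolation (RRE) is a standard way of accelerating a nonlinear
fixed-point iteration $s_{j+1}=G(s_j)$. Mouhssine, Ratnani and Sadok proved that
the generalized residual of a restarted cycle is of second order in the error at
the start of that cycle. Their hypotheses are that $G'$ is Lipschitz on an open
convex set $D$ containing the fixed point $x^*$, that $G'(x^*)-I$ is nonsingular,
and that the order of the extrapolation is the degree of the minimal polynomial
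of $G'(x^*)$ for the current error. We give a short proof under the same
hypotheses. It compares the RRE residual with the residual of one test
polynomial, taken from a finite set, and needs no estimate of polynomial
coefficients and no expansion of second differences. A single constant serves for
all cycles that start in $D$. Two examples show that the exponent is optimal, and
that the same uniform bound can fail for the error of the extrapolated vector.
\end{abstract}

\noindent\textbf{Keywords:} Polynomial extrapolation methods, RRE method,
Restarted methods, Fixed-point iterations, Generalized residual, Minimal
polynomial

\section{Introduction}\label{sec1}

Discretized nonlinear partial differential equations are often solved by
fixed-point schemes, such as the Picard method, which may converge slowly or not
at all. Polynomial extrapolation methods address this by replacing a few
consecutive iterates with an affine combination of them. Among these methods are
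minimal polynomial extrapolation (MPE) \cite{CJ} and reduced rank extrapolation
(RRE) \cite{KS,Eddy,Mesina}; see \cite{SFS} for a review. Mouhssine, Ratnani and
Sadok \cite{MRS} applied their restarted versions to isogeometric multigrid
solvers for the Bratu and Monge--Amp\`ere equations.

The main theoretical result of \cite{MRS}, Theorem~4 there, concerns restarted
RRE with the order of each cycle equal to the degree of the minimal polynomial of
$G'(x^*)$ for $x_k-x^*$. If $G'$ is Lipschitz on a convex neighbourhood $D$ of
$x^*$ and $G'(x^*)-I$ is nonsingular, the generalized residual satisfies
\[
\|\tilde r(x_{k+1})\|=O(\|x_k-x^*\|^2)
\]
as long as the iteration takes place in $D$. The proof in \cite{MRS}, the only
one we know, first bounds the coefficients of the minimal polynomial by means of
elementary symmetric functions. It then expands the second differences of the
iterates and, through a chain of remainder terms, writes the first difference as
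a combination of second differences plus a quadratic error. Finally it applies an
orthogonal projector.

Our contribution is a shorter route. The RRE residual is a minimum over
polynomials normalized by $p(1)=1$, so one good polynomial is enough to bound it.
The normalized minimal polynomial cancels the linear part of the residual. This
polynomial changes from cycle to cycle, but it divides the characteristic
polynomial of $G'(x^*)$, so only finitely many choices occur. Uniformity of the
constant therefore requires no calculation.

The ingredients are classical. The use of the minimal polynomial goes back to
\cite{CJ,Skelboe} and is also the basis of the proof in \cite{MRS}. Testing a
minimal residual against a chosen polynomial is the usual argument for GMRES
\cite{SS}. Scieur, d'Aspremont and Bach \cite{SdAB} use polynomial comparison for
regularized extrapolation of perturbed linear iterations, and Toth and Kelley
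\cite{TK} use comparison with the unaccelerated residual for Anderson
acceleration. The expansion of the iterates that we need appears, for
contractions, in Sidi \cite[Lemma~3.1]{Sidi20}. What we add is the way these
facts are put together, with finiteness in place of the coefficient estimates.
No result of these papers is assumed below.

Section~\ref{sec2} recalls the RRE method, derives the known formula for the norm
of its generalized residual in Theorem~\ref{thm1}, and proves the quadratic bound
in Theorem~\ref{thm2}. Section~\ref{sec3} contains two examples that mark the
limits of this bound, and Section~\ref{sec4} concludes.

\section{Vector extrapolation methods}\label{sec2}

Throughout, $G:\mathbb R^N\to\mathbb R^N$ has a fixed point $x^*$ and is
differentiable there, $J=G'(x^*)$, and $G^j$ is the $j$-th iterate of $G$. Norms
are Euclidean. The complex case is the same, with complex polynomials and
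conjugate transposes.

\subsection{Description of the RRE method}

Given $s_0$, let $s_j=G^j(s_0)$, $\Delta s_j=s_{j+1}-s_j$ and
$\Delta^2s_j=\Delta s_{j+1}-\Delta s_j$, and form the matrices
\[
\Delta S_q=[\Delta s_0,\dots,\Delta s_{q-1}],\qquad
\Delta^2S_q=[\Delta^2s_0,\dots,\Delta^2s_{q-1}].
\]
The RRE approximation of order $q$ and its generalized residual are
\begin{equation}\label{eq:rre}
t_q=s_0-\Delta S_q(\Delta^2S_q)^+\Delta s_0,\qquad
\tilde r(t_q)=\Delta s_0-\Delta^2S_q(\Delta^2S_q)^+\Delta s_0,
\end{equation}
where $+$ denotes the Moore--Penrose inverse. For $\Delta^2S_q$ of full column
rank these are the formulas of \cite{MRS}, but we do not require this rank
condition. For $q=0$ we take $t_0=s_0$ and $\tilde r(t_0)=\Delta s_0$.

The matrix $\Delta^2S_q(\Delta^2S_q)^+$ is the orthogonal projector onto the
range of $\Delta^2S_q$. Hence $\tilde r(t_q)$ is the shortest vector of
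$\Delta s_0+\operatorname{range}\Delta^2S_q$, which is the affine hull of
$\Delta s_0,\dots,\Delta s_q$. This is the familiar least-squares description
of RRE:
\begin{equation}\label{eq:min}
\|\tilde r(t_q)\|=\min\Big\{\Big\|\sum_{j=0}^{q}c_j\Delta s_j\Big\|\;:\;
\sum_{j=0}^{q}c_j=1\Big\}.
\end{equation}

\subsection{The restarted algorithm}

The minimal polynomial of $J$ for a vector $v$ is the monic polynomial $\mu$ of
least degree with $\mu(J)v=0$. By Euclidean division it divides every polynomial
with this property. By the Cayley--Hamilton theorem it therefore divides
$\chi(t)=\det(tI-J)$.

Starting from a vector $x_0$, cycle $k=0,1,\dots$ of the algorithm studied in
\cite{MRS} consists of three steps:
\begin{itemize}
\item let $\mu_k$ be the minimal polynomial of $J$ for $x_k-x^*$, and let $d_k$
be its degree;
\item generate $s_j=G^j(x_k)$ for $j=0,\dots,d_k+1$;
\item take $x_{k+1}=t_{d_k}$, with generalized residual
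$\tilde r(x_{k+1})=\tilde r(t_{d_k})$ given by \eqref{eq:rre}.
\end{itemize}

\subsection{Results on the generalized residual}

We begin with the formula for the residual norm stated in \cite[Theorem~2]{MRS}.
It is found earlier in the work of Sidi \cite{Sidi91}, \cite[Theorem~2.3]{Sidi17}.
We include it for completeness; Theorem~\ref{thm2} does not depend on it.

\begin{theorem}\label{thm1}
Suppose that $[\Delta s_0,\Delta^2S_{d_k}]$ has full column rank. Put
$A=\Delta S_{d_k+1}^T\Delta S_{d_k+1}$ and $e=(1,\dots,1)^T\in\mathbb R^{d_k+1}$.
Then
\[
\|\tilde r(x_{k+1})\|^2=\frac1{e^TA^{-1}e}.
\]
\end{theorem}

\begin{proof}
The matrices $\Delta S_{d_k+1}$ and $[\Delta s_0,\Delta^2S_{d_k}]$ have the same
size and range, so $A$ is invertible. Write
$r=\tilde r(x_{k+1})=\Delta S_{d_k+1}\gamma$ with $e^T\gamma=1$. As $r$ is the
shortest vector of the affine hull of the $\Delta s_j$, it is orthogonal to each
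$\Delta s_j-r$. This says that $A\gamma=\|r\|^2e$. Multiplying by $e^TA^{-1}$
gives $1=\|r\|^2\,e^TA^{-1}e$.
\end{proof}

Quadratic convergence of the vectors $x_k$ themselves was argued by Skelboe
\cite{Skelboe}, but Smith, Ford and Sidi \cite{SFS} observed that the constant in
that argument is not shown to stay bounded in $k$. Jbilou and Sadok \cite{JS} and
Sidi \cite{Sidi20} obtained complete proofs under an additional nondegeneracy
assumption on the whole sequence. For the generalized residual no such assumption
is needed. The hypotheses are those of \cite{MRS}:
\begin{itemize}
\item[i)] $J-I$ is nonsingular;
\item[ii)] $G$ is differentiable on an open convex set $D$ containing $x^*$, and
$\|G'(x)-G'(y)\|\le L\|x-y\|$ for all $x,y\in D$.
\end{itemize}

\begin{theorem}\label{thm2}
Under i) and ii) there is a constant $C$, independent of $x_0$ and $k$, such that
\[
\|\tilde r(x_{k+1})\|\le C\,\|x_k-x^*\|^2\qquad\text{whenever }x_k\in D.
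\]
\end{theorem}

\begin{proof}
Translate the origin so that $x^*=0$. For $x\in D$, condition ii) gives
\begin{equation}\label{eq:taylor}
\|G(x)-Jx\|=\Big\|\int_0^1\big(G'(\tau x)-J\big)x\,d\tau\Big\|
\le\tfrac L2\|x\|^2 .
\end{equation}
Substituting $G(x)=Jx+O(\|x\|^2)$ into itself yields $G^j(x)=J^jx+O(\|x\|^2)$ as
$x\to0$, for each fixed $j$. Hence, for each fixed polynomial
$p(t)=\sum_jc_jt^j$,
\begin{equation}\label{eq:test}
\sum_jc_j\big(G^{j+1}(x)-G^j(x)\big)=(J-I)\,p(J)\,x+O(\|x\|^2)
\qquad(x\to0).
\end{equation}
Only finitely many polynomials $p$ divide $\chi$ and satisfy $p(1)=1$. So there
are $\delta>0$ and $C_0$ such that, for all of them, the remainder in
\eqref{eq:test} has norm at most $C_0\|x\|^2$ when $\|x\|<\delta$.

Since $\mu_k$ divides $\chi$ and $\chi(1)\ne0$ by i), $p=\mu_k/\mu_k(1)$ is one
of these polynomials. It has degree $d_k$, its coefficients sum to $1$, and
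$p(J)x_k=0$. If $\|x_k\|<\delta$, then \eqref{eq:min} and \eqref{eq:test} give
\[
\|\tilde r(x_{k+1})\|\le\Big\|\sum_{j=0}^{d_k}c_j\Delta s_j\Big\|
\le C_0\|x_k\|^2 .
\]
If $x_k\in D$ and $\|x_k\|\ge\delta$, take $c=(1,0,\dots,0)$ in \eqref{eq:min}
and use \eqref{eq:taylor}:
\[
\|\tilde r(x_{k+1})\|\le\|G(x_k)-x_k\|
\le\Big(\frac{\|J-I\|}{\delta}+\frac L2\Big)\|x_k\|^2 .\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm2} is \cite[Theorem~4]{MRS} with the domain condition made
explicit. That statement mentions only $x_0\in D$, but its proof applies
\eqref{eq:taylor} at $x_k$ and at the inner iterates $s_j$, and so takes all of
them to lie in $D$. Here the inner iterates may leave $D$. Conditions i) and ii)
give no information on $G$ outside $D$. If $G$ is also bounded on bounded sets,
the inequality $\|\tilde r(x_{k+1})\|\le\|G(x_k)-x_k\|$ extends the estimate to
every bounded sequence $(x_k)$, inside $D$ or not, with a constant that depends
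on a bound for the sequence.
\end{remark}

\begin{remark}
The proof applies unchanged to any order $q\ge d_k$. Moreover, i) can be weakened
to $\ker(J-I)^2=\ker(J-I)$. To see this, keep $x^*=0$ and replace $\mu_k$ by the
minimal polynomial $\nu$ of $J$ for $(J-I)x_k$. It divides $\mu_k$ and cancels
the linear term of \eqref{eq:test}. If we had $\nu(t)=(t-1)\sigma(t)$, then
$(J-I)^2\sigma(J)x_k=0$, hence $\sigma(J)(J-I)x_k=0$, against the minimality of
$\nu$. Thus $\nu(1)\neq0$, and $p=\nu/\nu(1)$ can be used.
\end{remark}

\section{Examples}\label{sec3}

In both examples $D=\mathbb R^2$, $x^*=0$, conditions i) and ii) hold with $L=2$,
and $\varepsilon>0$. All computations are exact.

\subsection{Optimality of the exponent}

\begin{example}
Let $G(u,v)=(0,u^2)$ and $x_0=(\varepsilon,0)$. Then $J=0$, $d_0=1$,
$\Delta s_0=(-\varepsilon,\varepsilon^2)$ and $\Delta s_1=(0,-\varepsilon^2)$.
By \eqref{eq:min}, the residual norm is the distance from the origin to the line
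through these two points:
\[
\|\tilde r(x_1)\|=\frac{\varepsilon^2}{\sqrt{1+4\varepsilon^2}} .
\]
So the exponent $2$ in Theorem~\ref{thm2} cannot be increased.
\end{example}

\subsection{The generalized residual and the error}

\begin{example}
Let $G(u,v)=(u/2,u^2)$ and
$x_0=(\varepsilon,\tfrac{23}8\varepsilon^2+\varepsilon^4)$. Then
$J=\operatorname{diag}(\tfrac12,0)$, $d_0=2$, and
\[
\Delta s_0=-\Big(\frac\varepsilon2,\frac{15\varepsilon^2}8+\varepsilon^4\Big),
\qquad
\Delta s_1=-\Big(\frac\varepsilon4,\frac{3\varepsilon^2}4\Big),\qquad
\Delta s_2=-\Big(\frac\varepsilon8,\frac{3\varepsilon^2}{16}\Big).
\]
Here $\det\Delta^2S_2=-\varepsilon^5/8\ne0$, so the minimizer in \eqref{eq:min}
is unique. With $g=3/(8\varepsilon^2)$, the vector $\gamma=(g,-1-3g,2+2g)$
satisfies $\sum_j\gamma_j=1$ and $\sum_j\gamma_j\Delta s_j=0$. Therefore
\[
\tilde r(x_1)=0,\qquad
x_1=\sum_{j=0}^2\gamma_js_j=\Big(0,\frac9{64}-\frac{\varepsilon^2}8\Big).
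\]
As $\varepsilon\to0$, the point $x_0$ tends to $x^*$ and $x_1$ does not. Thus i)
and ii) do not imply a bound $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2$ that is uniform
near $x^*$. This concerns a single cycle and says nothing about the eventual rate
of a given sequence. The example also shows that the coefficients chosen by RRE
can be unbounded, which is why the proof works with test coefficients instead.
\end{example}

\section{Conclusion}\label{sec4}

Under conditions i) and ii), the quadratic bound of \cite{MRS} on the generalized
residual follows from three facts: RRE minimizes the residual over affine
combinations, the iterates of $G$ agree with those of $J$ up to quadratic terms,
and the characteristic polynomial has finitely many normalized divisors. The
resulting constant is the same for every cycle of order at least $d_k$ that
starts in $D$, with no rank assumption. A uniform quadratic bound on the error
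itself requires further hypotheses.

\end{document}
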